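# The critical Hölder exponent of optimal boundary controls for a supremum-norm functional with control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Neumann boundary control of a linear elliptic equation on a smooth bounded domain in $\mathbb R^n$. The functional consists of a supremum-norm term and a positive control cost. The control is subject to bounds, and so is the state on the whole closed domain. Assume a Slater condition and a $C^{1,1}$ target which respects the state bounds on the boundary. We prove that the optimal control belongs to $H^1$ and is Hölder continuous with every exponent below $2/(n+2)$. Nothing is assumed about the active sets. In a second part we construct, on every such domain, $C^\infty$ data for which the optimal control has no Hölder exponent above $2/(n+2)$.

**Keywords:** Optimal control, supremum norm, state constraints, control constraints, optimal regularity

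**AMS subject classification:** 49N60, 49K20, 49K35, 35R35

## 1 Introduction

This paper is about the smoothness of optimal controls for the cost functional

$$J(y,u)=\|y-y_d\|_{C(\overline\Omega)}+\frac\kappa2\int_\Gamma u^2\,ds .$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with boundary $\Gamma$, and the state $y=y_u$ solves

$$-\Delta y+y=0\quad\text{in }\Omega,\qquad \partial_\nu y=u\quad\text{on }\Gamma. \tag{1}$$

For real numbers $u_1<u_2$ and $y_1<y_2$ we consider the problem of Grund and Rösch [6],

$(\mathcal P)$ Minimize $J(y,u)$ subject to (1), $\;u_1\le u\le u_2$ on $\Gamma$, and $\;y_1\le y\le y_2$ in $\overline\Omega$.

Our assumptions are as follows.

- **(A1)** $\Gamma$ is of class $C^\infty$, $\kappa>0$, $y_d\in C^{1,1}(\overline\Omega)$, and $y_1\le y_d\le y_2$ on $\Gamma$.
- **(A2)** Some control $u$ with $u_1\le u\le u_2$ satisfies $y_1<y_u<y_2$ in $\overline\Omega$.

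In [6] the supremum norm is replaced by the constraints $|y-y_d|\le\delta$. As in Casas [2], the multipliers are then measures. The resulting information is $\bar u\in W^{1-1/s,s}(\Gamma)$ for $1<s<n/(n-1)$, which does not imply continuity.

Better regularity is known for distributed controls, see Casas, Mateos and Vexler [3], and for mixed control-state constraints, see for instance Nhu et al. [10]. For Neumann controls one can also keep the state constraints away from $\Gamma$, as in Krumbiegel, Meyer and Rösch [8]. The supremum norm does not permit this separation. Point masses of the multiplier may accumulate at the boundary, in places where a control bound is active.

We determine the critical Hölder exponent in this situation. Under (A1) and (A2),

$$\bar u\in H^1(\Gamma)\cap C^{\alpha}(\Gamma)\qquad\text{for every }\ 0<\alpha<\frac2{n+2}$$

(Theorem 4), and the number $2/(n+2)$ cannot be increased, even for $C^\infty$ data (Theorem 5). For $n=2$ the critical exponent $1/2$ is attained. For $n\ge3$ we leave the endpoint open. The regularity statement also holds for the classical quadratic tracking problem (Remark 1).

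The exponent has a simple origin. A point mass at distance $t$ from $\Gamma$ can lift the control above its lower bound by a height $\eta$ on a spot of radius $\rho\approx t\sqrt\eta$. A smooth obstacle can still touch the state at that mass if $\eta\rho^{n-1}\lesssim t^n$. Equality gives $\eta\approx\rho^{2/(n+2)}$. The main work is to show that no configuration of the active sets does worse. For this we follow the product of the oscillation of the control and the power $n/2$ of a quantity measuring the adjoint state through all scales.

Section 2 collects the tools. Section 3 contains the local analysis of the optimality system, and Section 4 the regularity theorems. The example is given in Section 5. The Appendix proves an estimate in the spirit of Alt, Caffarelli and Friedman [1]. For functions with disjoint boundary supports, Terracini, Verzini and Zilio [12] obtained a formula of this kind with an implicitly defined exponent in $(0,1/2]$. Our argument uses the value $1/2$, so we include a direct proof.

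## 2 Preliminary results

Let $d(X)=\operatorname{dist}(X,\Gamma)$. We extend $\nu$ smoothly to $\overline\Omega$, with $\nu=-\nabla d$ near $\Gamma$. For $x\in\Gamma$ we put

$$x^t=x-t\nu(x),\qquad \Omega_r(x)=\Omega\cap B_r(x),\qquad \Gamma_r(x)=\Gamma\cap B_r(x).$$

All radii are at most a small number $r_0$. The symbol $\asymp$ denotes a two-sided estimate.

### 2.1 Linear elliptic equations

We use the following standard facts for $-\Delta+1$ on smooth domains, see [5], [7], [9] and [11, Chapter 7].

**Poisson kernel.** Let $P[\varphi]=\int_\Gamma P(\cdot,z)\varphi(z)\,dz$ be the solution with boundary values $\varphi$. Then

$$P(X,z)\asymp d(X)|X-z|^{-n},\qquad |P[1]-1|\le Cd, \tag{2}$$

and $P(\cdot,z)/d$ extends continuously to $\overline\Omega\setminus\{z\}$. The same kernel bounds hold for the Laplacian. They give $\int_{\Omega_r(x)}P(X,z)\,dX\asymp r^{n+1}(r+|x-z|)^{-n}$, and hence

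$$\int_{\Omega_{\theta r}(x)}P[\varphi]\le C\theta\int_{\Omega_r(x)}P[\varphi]\qquad(\varphi\ge0,\ 0<\theta\le1). \tag{3}$$

**Neumann function.** Let $E(\rho)=\rho^{2-n}$ for $n\ge3$ and $E(\rho)=\log(2\operatorname{diam}\Omega/\rho)$ for $n=2$. The Neumann function is symmetric, is smooth off the diagonal of $\overline\Omega\times\overline\Omega$, and satisfies

$$N(X,Y)\asymp E(|X-Y|),\qquad|\nabla_XN(X,Y)|\le C|X-Y|^{1-n}. \tag{4}$$

In particular,

$$\text{the means of }N(\cdot,Y)\text{ over }\Gamma_r(x)\text{ and }\Omega_r(x)\text{ are at most }CN(x,Y). \tag{5}$$

The boundary integral equation for $N(\cdot,Y)|_\Gamma$ yields, for $z\in\Gamma$ and $k=0,1,2$,

$$\big|\nabla_\Gamma^k\big(N(z,Y)-c_nE(|z-Y|)\big)\big|\le C\big(1+|z-Y|^{5/2-n-k}\big). \tag{6}$$

**Dirichlet-to-Neumann map.** The map $\Lambda\varphi=\partial_\nu P[\varphi]$ is an invertible pseudodifferential operator, and $\Lambda-\sqrt{-\Delta_\Gamma}$ has order zero. We have $(\varphi(x)-P[\varphi](x^t))/t\to\Lambda\varphi$ in distributions as $t\to0$. For small $t$, the operators $\varphi\mapsto P[\varphi](x^t)$ and $e^{t\Delta_\Gamma}$ form bounded families in $OPS^0_{1,0}(\Gamma)$. Such families are uniformly bounded on $L^s(\Gamma)$, $1<s<\infty$, and on $C^\alpha(\Gamma)$, $0<\alpha<1$.

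**Compactness.** Move points $x_j\in\Gamma$ to the origin, with inner normal $e_n$, and dilate by $1/r_j$, where $r_j\to0$. The resulting domains $\Omega^j$ converge smoothly to the half space, with which we identify them by flattening. Let $B$ be a ball centred on the boundary of the half space.

**(C)** Suppose that $F_j$ is bounded in $L^1(\Omega^j\cap B)$ and that $-\Delta F_j+r_j^2F_j\to0$ uniformly there. Suppose that the $\partial_\nu F_j$ are measures in $B$ whose positive parts, or whose negative parts, have bounded mass. Then $|\partial_\nu F_j|$ has bounded mass on smaller balls. On these balls a subsequence converges in $L^1$, together with its traces, to a harmonic function of class $W^{1,1}$. The normal derivatives converge weakly.

Indeed, a test function with vanishing normal derivative gives the mass bound. The estimate for measure data [2] then bounds $F_j$ locally in $W^{1,\lambda}$ for $\lambda<n/(n-1)$.

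### 2.2 Harmonic functions on a half ball

Write $X=(x,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $B_\rho^+$ be the upper half ball and $B'_\rho$ its flat boundary, on which $\partial_\nu=-\partial_t$. We set

$$\langle F\rangle_\theta=\theta^{-n}\int_{B_\theta^+}|F|.$$

Suppose that $F\in W^{1,1}(B_\rho^+)$ is harmonic and $\partial_\nu F\le0$ weakly on $B'_\rho$. Then its even extension is subharmonic, with Riesz measure on $\{t=0\}$. The Riesz decomposition shows that

$$F\le C,\qquad F_t\ge-Ct\qquad\text{on smaller half balls}. \tag{7}$$

**Lemma 1** *Let $U,V\in W^{1,1}(B_\rho^+)$ be harmonic. Suppose that on $B'_\rho$ we have $U,V\ge0$, $UV=0$ and $\partial_\nu U,\partial_\nu V\le C$. Then, as $\theta\to0$, both $\langle U\rangle_\theta$ and $\langle V\rangle_\theta$ stay bounded, and $\langle U\rangle_\theta\langle V\rangle_\theta=O(\theta)$.*

The proof is in the Appendix.

**Lemma 2** *Let $V\in W^{1,1}(B_\rho^+)$ be harmonic, with trace $v\ge0$ and $\partial_\nu V\le0$ on $B_\rho'$. Call a point of $B'_\rho$ nondegenerate if $V\ge ct$ near it for some $c>0$. Then almost every point with $v>0$ is nondegenerate. If $0$ is degenerate, then $\langle V\rangle_\theta=O(\theta^2|\log\theta|)$. If in addition $v=0$ near $0$, then $\langle V\rangle_\theta=O(\theta^3)$.*

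Proof. Move the point in question to $0$. Subtracting a Poisson integral and reflecting oddly, we obtain

$$V(X)/t=\int k(z)|X-z|^{-n}dz+h(X)$$

near $0$. Here $k$ is a positive multiple of $v$ restricted to a small ball, and $h$ is smooth and even in $t$. The right-hand side is lower semicontinuous at $0$. Denote its value there by $\lambda\in(-\infty,\infty]$. If $\lambda>0$, the point is nondegenerate. At a Lebesgue point with $v>0$ we have $\lambda=\infty$.

Now let $0$ be degenerate, so that $\lambda\le0$. By (7) we have $V\ge-Ct^2$. Therefore

$$-Ct\le V(0,t)/t\le\lambda+Ct-\int k(z)\big(|z|^{-n}-(|z|^2+t^2)^{-n/2}\big)dz .$$

This gives $\lambda=0$ and $\int_{|z|<t}k|z|^{-n}\le Ct$. For $|X|<\theta$ it follows that

$$V(X)=t\int k(z)\big(|X-z|^{-n}-|z|^{-n}\big)dz+O(\theta^2).$$

The region $|z|>2\theta$ contributes at most $C\theta^2\int_{|z|>2\theta}k|z|^{-n-1}\le C\theta^2|\log\theta|$. The region $|z|<2\theta$ contributes $O(\theta^2)$ to $\langle V\rangle_\theta$, because $\int_{B_\theta^+}t|X-z|^{-n}dX\le C\theta$.

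If $v=0$ near $0$, we may take $k=0$. Then $h(x,0)\ge0=h(0)$, and so $h=O(|X|^2)$. □

## 3 Study of the optimality system

### 3.1 The optimality system

**Theorem 1 ([6], Theorems 4 and 6)** *Under (A1) and (A2), problem $(\mathcal P)$ has a unique solution $(\bar y,\bar u)$. Put*

$$\delta=\|\bar y-y_d\|_{C(\overline\Omega)},\qquad a=\max(y_d-\delta,y_1),\qquad b=\min(y_d+\delta,y_2).$$

*There are finite measures $\mu^+,\mu^-\ge0$, supported in $\{\bar y=a\}$ and $\{\bar y=b\}$ respectively, such that $\bar u$ is the projection of $\int N(\cdot,Y)\,d(\mu^+-\mu^-)(Y)$ onto $[u_1,u_2]$.*

In the notation of [6], $\mu^+=(\bar\mu_2+\bar\mu_4)/\kappa$ and $\mu^-=(\bar\mu_1+\bar\mu_3)/\kappa$. We work with a slightly more general system.

**Definition 1** *Let $a$ and $-b$ be Lipschitz and semiconvex on $\mathbb R^n$, with $a<b$ on $\Gamma$, and let $f\in L^\infty(\Omega)$. A solution of $(\mathcal S)$ consists of a control $u$, its state $y$, and finite measures $\mu^\pm\ge0$ on $\overline\Omega$ such that*

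$$a\le y\le b\ \text{ in }\overline\Omega,\qquad\operatorname{supp}\mu^+\subset\{y=a\},\qquad\operatorname{supp}\mu^-\subset\{y=b\},$$

$$u=\mathrm{Pr}_{[u_1,u_2]}(p)\ \text{ on }\Gamma,\qquad p=p_f+p^+-p^-,$$

*where $p^\pm=\int N(\cdot,Y)\,d\mu^\pm(Y)$ and $p_f=\int_\Omega N(\cdot,Y)f(Y)\,dY$.*

We fix a solution of $(\mathcal S)$. Constants may depend on it. The supports of $\mu^\pm$ are disjoint near $\Gamma$, so $p$ has a value in $[-\infty,\infty]$ at every point of $\Gamma$. Away from $\operatorname{supp}\mu^-$ it is lower semicontinuous. Away from both supports it is $C^1$ up to $\Gamma$, with $\partial_\nu p=0$. Changing the signs of $y,u,p,f$ and exchanging upper and lower bounds gives a system of the same form, which we call the *reflected system*.

Fix $\sigma\in(0,1)$ and $s=n/(1-\sigma)$. Put $g=y|_\Gamma=\Lambda^{-1}u$ and $U=P[u]$. The operator $(\Lambda^2+\Delta_\Gamma)\Lambda^{-1}$ has order zero, so

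$$\Lambda u=-\Delta_\Gamma g+f_0,\qquad f_0\in L^s(\Gamma). \tag{8}$$

Moreover,

$$|\nu\cdot\nabla y-U|\le Cd^\sigma. \tag{9}$$

To see this, let $u$ first be smooth. Then $Z=\nu\cdot\nabla y-U$ vanishes on $\Gamma$, and $-\Delta Z+Z$ is bounded in $W^{-1,s}$ by $C\|y\|_{W^{1,s}}\le C\|u\|_{L^s(\Gamma)}$. By density, $Z\in W_0^{1,s}(\Omega)\subset C^\sigma(\overline\Omega)$ for every bounded $u$.

For each $\xi\in\overline\Omega$ with $y(\xi)=a(\xi)$, semiconvexity provides an affine function $\ell_\xi$ such that

$$w_\xi(X):=y(X)-\ell_\xi(X)+A|X-\xi|^2\ge0\ \text{ in }\overline\Omega,\qquad w_\xi(\xi)=0. \tag{10}$$

The constant $A$ is fixed, and the $\ell_\xi$ are uniformly bounded.

We shall estimate the quantities

$$\omega(x,r)=\min_{c\in\mathbb R}\ r^{-n}\int_{\Omega_r(x)}|U-c|,\qquad M(x,r)=\omega(x,r)+r^{-n}\int_{\Omega_r(x)}|U-p|,$$

$$\Phi(x,r)=r^{-\sigma}\,\omega(x,r)\,M(x,r)^{n/2}.$$

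### 3.2 Contact points in the interior

**Lemma 3** *Let $\xi\in\Omega$ satisfy $y(\xi)=a(\xi)$. If $x\in\Gamma$ and $|x-\xi|\le r$, then*

$$\omega(x,r)\le r^{-n}\int_{\Omega_r(x)}|U-\nu(x)\cdot\nabla\ell_\xi|\le Cr^\sigma.$$

Proof. Choose a domain $D$ with $\Omega_{2r}(x)\subset D\subset\Omega_{4r}(x)$ such that $r^{-1}(D-x)$ is smooth uniformly in $x$ and $r$. Let $H\ge0$ be harmonic in $D$ with boundary values $w_\xi$. Since $|\Delta w_\xi|\le C$, we have $|\nabla(w_\xi-H)|\le Cr$. Hence $H(\xi)\le Cr\,d(\xi)$.

The lower bound for the Poisson kernel of $D$ now gives $\int_{\partial D}w_\xi\le Cr^{n+1}$. The upper bound and the interior gradient estimate give $|\nabla H(X)|\le C\int_{\partial D}|X-z|^{-n}w_\xi(z)\,dz$. Consequently

$$\int_{\Omega_r(x)\cap\{d>r^2\}}|\nabla y-\nabla\ell_\xi|\le Cr^{n+1}|\log r|.$$

The rest of $\Omega_r(x)$ has volume $O(r^{n+1})$, and $U$ is bounded. The assertion follows from (9). □

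### 3.3 Separation of the control bounds

**Lemma 4** *Let $x_0\in\Gamma\setminus\operatorname{supp}\mu^-$ and $p(x_0)\le u_1$. Then $p<u_2$ on $\Gamma$ near $x_0$.*

Proof. We may assume $x_0\in\operatorname{supp}\mu^+$, since otherwise $p$ is continuous at $x_0$. By (5) and dominated convergence, the means of $p$ over $\Gamma_r(x_0)$ tend to $p(x_0)$. By lower semicontinuity, $x_0$ is then a Lebesgue point of $p$, and therefore of $u$. Thus $U(x_0^t)\to u_1$ as $t\to0$.

Suppose that $\Gamma\ni x_j\to x_0$ and $p(x_j)\ge u_2$. Let $\xi_j$ be a point of $\operatorname{supp}\mu^+$ nearest to $x_j$. There are $c>0$ and positive radii $r_j\to0$, with $r_j\ge|x_j-\xi_j|$, such that

$$u\ge(u_1+u_2)/2\quad\text{on }\Gamma_{cr_j}(x_j).$$

If $\xi_j=x_j$, this follows from lower semicontinuity. Otherwise take $r_j=|x_j-\xi_j|$ and $c$ small, and note that (4) gives $p^+\ge(1-Cc)p^+(x_j)$ on this set. By (2) we obtain, with a new $c>0$ and for large $j$,

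$$U\ge u_1+c\,d/r_j\quad\text{in }\Omega_{2r_j}(x_j). \tag{11}$$

Along a subsequence, $\ell_{\xi_j}\to\ell$ and $w_{\xi_j}\to w$, where $w\ge0$ and $w(x_0)=0$. By (9),

$$w(x_0^t)/t\to\beta:=\nu(x_0)\cdot\nabla\ell-u_1.$$

We claim that

$$\liminf_{j\to\infty} w_{\xi_j}(X_j)/d(X_j)\ge\beta\qquad\text{whenever }\Omega\ni X_j\to x_0. \tag{12}$$

The functions $w_{\xi_j}-P[w_{\xi_j}]$ vanish on $\Gamma$ and converge in $C^1(\overline\Omega)$, so it suffices to consider the Poisson integrals. Let $k(z)$ be the value of $P(\cdot,z)/d$ at $x_0$. Fatou's lemma gives $\liminf P[w_{\xi_j}](X_j)/d(X_j)\ge\int_\Gamma kw$. Applied along the normal, it also shows that this integral is finite. By (2) and dominated convergence, the integral equals $\lim P[w](x_0^t)/t$. This proves (12).

Suppose that $\xi_j\in\Omega$ for infinitely many $j$. The choice $X_j=\xi_j$ gives $\beta\le0$. By Lemma 3, the mean of $U$ over $\Omega_{r_j}(x_j)$ tends to $u_1+\beta\le u_1$. This contradicts (11).

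Otherwise $\xi_j\in\Gamma$, and we take $X_j=\xi_j^{r_j}$. Integrating (9) along the normal and using (11) gives $w_{\xi_j}(X_j)/r_j\le\beta-c/2+o(1)$. This contradicts (12). □

### 3.4 Balls without interior multiplier

Given $M_0>0$, we call a pair $(x,r)$ *admissible* if

$$\mu^-(B_r(x))=\mu^+(\Omega_r(x))=0,\qquad p\le u_2\ \text{ on }\Gamma_r(x),\qquad M(x,r)\le M_0.$$

The measure $\mu^+$ may charge $\Gamma_r(x)$. The next lemma is the central step.

**Lemma 5** *If $(x,r)$ is admissible for all $r\le R$, then $\Phi(x,r)\le C(1+\Phi(x,R))$ for all $r\le R$. The constant does not depend on $x$ or $R$.*

Proof. We show that there are $C_0$ and $\theta_0>0$ with the following property. If $(x,r)$ is admissible and $\Phi(x,r)\ge C_0$, then $\Phi(x,\theta r)\le\Phi(x,r)$ for some $\theta\in[\theta_0,1/2]$. The lemma follows by iteration, where we halve the radius whenever $\Phi<C_0$. The halving steps and the intermediate radii are covered by the trivial bound $\Phi(x,\theta r)\le\theta^{-\sigma-n-n^2/2}\Phi(x,r)$.

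Argue by contradiction. Then there are admissible pairs $(x_j,r_j)$ with

$$\Phi(x_j,r_j)\to\infty,\qquad\Phi(x_j,\theta r_j)>\Phi(x_j,r_j)\quad\text{for }1/j\le\theta\le1/2. \tag{13}$$

Write $\omega_j=\omega(x_j,r_j)$ and $M_j=M(x_j,r_j)$. Since $\omega_j\le M_j\le M_0$, we have $r_j\to0$ and $r_j^\sigma/\omega_j\to0$.

• *Rescaling.* Let $c_j$ attain the minimum in $\omega_j$. Pass to the domains $\Omega^j$ of Section 2.1, with boundaries $\Gamma^j$ and distance functions $d_j$. In the new variables put

$$U_j=\frac{U-c_j}{\omega_j},\qquad Q_j=\frac{p-c_j}{M_j},\qquad\tau_j=\frac{\omega_j}{M_j},\qquad\gamma_j=\frac{c_j-u_1}{\omega_j},\qquad V_j=\tau_jU_j-Q_j.$$

We have $U\ge u_1-Cd$. So we may assume $\tau_j\to\tau\in[0,1]$ and $\gamma_j\to\gamma\in[0,\infty]$. On $\Gamma^j\cap B_1$ the projection formula reads

$$U_j+\gamma_j\ge0,\qquad V_j=\max(-\tau_j\gamma_j-Q_j,0),\qquad(U_j+\gamma_j)V_j=0. \tag{14}$$

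The functions $U_j,Q_j,V_j$ are bounded in $L^1(\Omega^j\cap B_1)$, and their images under $-\Delta+r_j^2$ tend to zero uniformly. A subsequence converges locally uniformly in $B_1^+$ to harmonic functions $\hat U$, $\hat Q$ and $\hat V=\tau\hat U-\hat Q$.

Since $\partial_\nu Q_j\ge0$, fact (C) applies to $Q_j$, and the even extension of $\hat Q$ is superharmonic. If $\tau=0$, then $V_j\to\hat V=-\hat Q$ in $L^1(B_{3/4}^+)$.

• *Lower bounds for $V_j$.* Near $\Gamma_{r_j}(x_j)$, the function $U-p$ differs from $P[u-p]$ by a Green potential which vanishes continuously on this set. By (14), the negative part of $V_j$ therefore vanishes continuously on $\Gamma^j\cap B_1$. It is a subsolution with bounded $L^1$ norm. The local maximum estimate and a barrier give

$$V_j\ge-Cd_j\quad\text{in }\Omega^j\cap B_{3/4}. \tag{15}$$

In particular, Lemma 2 applies to $\hat V$ on $B_{3/4}^+$ if $\tau=0$.

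Let $\tau=0$, and let $\xi$ be a nondegenerate point, say $\hat V\ge ct$ in the upper half of $B_{2\rho}(\xi)\subset B_{3/4}$. We claim that, for some $k>0$ and all large $j$,

$$V_j\ge k\,d_j\quad\text{in }\Omega^j\cap B_{\rho/2}(\xi). \tag{16}$$

Let $h_j,h_j'$ solve the homogeneous equation in $\Omega^j\cap B_\rho(\xi)$ and vanish on $\Gamma^j$. On the spherical boundary, let $h_j=1$ and let $h_j'$ be the indicator function of the cap $\{t>\rho/2\}$.

Fix $\eta>0$. By (15) and interior convergence, for large $j$ we have $V_j\ge-\eta$ on the spherical boundary and $V_j\ge c\rho/4$ on the cap. The comparison principle gives $V_j\ge\frac{c\rho}4h_j'-\eta h_j-o(1)d_j$. In $B_{\rho/2}(\xi)$, a barrier and Hopf's lemma give $h_j\le Cd_j$ and $h_j'\ge d_j/C$. A small $\eta$ yields (16).

• *The normal derivative of $U_j$.* Put $m_j=-\partial_\nu U_j$. Suppose that $V_j\ge kd_j$ in a ball $B\subset B_{3/4}$ centred on the flat boundary, where $k\in\mathbb R$. Let $K_j$ be the rescaled set $\Gamma\cap\{y=a\}$. Let $O_j$ be the open subset of $(\Gamma^j\cap B)\setminus K_j$ on which $U_j+\gamma_j>0$.

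Off $K_j$, the function $Q_j$ is $C^1$ with $\partial_\nu Q_j=0$. For $z\in O_j$ we have $V_j(z)=0$, so

$$\tau_j\big(U_j(z^t)-U_j(z)\big)=V_j(z^t)+Q_j(z^t)-Q_j(z)\ge kt-o(t).$$

The error is locally uniform off $K_j$. Where $U_j(z)=-\gamma_j$, the inequality $U\ge u_1-Cd$ gives $U_j(z^t)-U_j(z)\ge-Ctr_j/\omega_j$. Letting $t\to0$, we obtain

$$m_j\ge k/\tau_j\ \text{ on }O_j,\qquad m_j\ge\min(k/\tau_j,-Cr_j/\omega_j)\ \text{ on }(\Gamma^j\cap B)\setminus K_j. \tag{17}$$

To cross $K_j$, put $g_j=g/(r_j\omega_j)$ and $a_j=a/(r_j\omega_j)$. Let $\Delta_j$ be the Laplace–Beltrami operator of $\Gamma^j$. By (8), the choice of $s$, and semiconvexity,

$$\Delta_jg_j-m_j\to0\ \text{ in }L^s,\qquad\Delta_ja_j\ge-Cr_j/\omega_j. \tag{18}$$

Thus there are $e_j\to0$ in $L^s$ such that the inequality $\Delta_j\varphi\ge\min(k,0)/\tau_j-e_j$ holds for $\varphi=a_j$ everywhere and for $\varphi=g_j$ off $K_j$. The maximum of two subsolutions is a subsolution, and $\max(g_j-\varepsilon,a_j)$ equals $a_j$ near $K_j$. So this maximum satisfies the inequality on all of $\Gamma^j\cap B$. Letting $\varepsilon\to0$ gives

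$$m_j\ge\min(k,0)/\tau_j-e_j'\ \text{ on }\Gamma^j\cap B,\qquad e_j'\to0\ \text{ in }L^s.$$

We use this with (15) if $\tau>0$, and with (16) near nondegenerate points if $\tau=0$. In both situations (C) applies to $U_j$. Hence $U_j$, $V_j$ and their traces converge locally in $L^1$, and

$$\partial_\nu\hat U\le C,\qquad\partial_\nu\hat V\le C. \tag{19}$$

• *Decay in the limit.* Let $\hat\omega(\theta)=\limsup_j\omega(x_j,\theta r_j)/\omega_j$. Clearly $\hat\omega(\theta)\le\theta^{-n}$. If $\tau>0$, or if $\tau=0$ and $0$ is nondegenerate, then $\hat\omega(\theta)=\min_c\langle\hat U-c\rangle_\theta$ for small $\theta$. From (13) we get

$$1\le I(\theta):=\theta^{-\sigma}\,\hat\omega(\theta)\big(\tau\hat\omega(\theta)+\langle\hat V\rangle_\theta\big)^{n/2}.$$

We reach a contradiction by showing that $I(\theta)\to0$. Below, $\hat Q(0)\in(-\infty,\infty]$ denotes the value of the superharmonic extension.

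*Case 1: $\tau>0$ and $\hat Q(0)>-\tau\gamma$.* This includes the case $\tau>0$, $\gamma=\infty$. By lower semicontinuity and (14), the trace of $\hat V$ vanishes near $0$. So $\hat V$ is smooth there and $\hat V=O(t)$. Further, $\tau\partial_\nu\hat U=\partial_\nu\hat V+\partial_\nu\hat Q\ge-C$. With (19), this shows that $\partial_\nu\hat U$ is bounded near $0$. Thus $\hat\omega(\theta)\le C\theta^\sigma$ and $I(\theta)\le C\theta^{\sigma n/2}$.

*Case 2: $\gamma<\infty$, and either $\tau>0$ and $\hat Q(0)\le-\tau\gamma$, or $\tau=0$ and $0$ is nondegenerate.* We have $\hat U+\gamma\ge0$ and

$$\tau\langle\hat U+\gamma\rangle_\theta\le\langle\hat V\rangle_\theta.$$

For $\tau>0$ this follows from the mean value inequality for $\hat Q$, and for $\tau=0$ it is trivial. By (14) and (19), Lemma 1 applies to $\hat U+\gamma$ and $\hat V$. Since $n/2\ge1$, we obtain $I(\theta)\le C\theta^{1-\sigma}$.

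*Case 3: $\tau=0$, $\gamma<\infty$, and $0$ is degenerate.* We have $P[u-u_1]/\omega_j=U_j+\gamma_j+o(1)$ uniformly. Hence (3) gives $\hat\omega(\theta)\le C\theta^{1-n}$. By Lemma 2,

$$I(\theta)\le C\theta^{1-n-\sigma}(\theta^2|\log\theta|)^{n/2}=C\theta^{1-\sigma}|\log\theta|^{n/2}.$$

This is the case which dictates the power $n/2$.

*Case 4: $\tau=0$ and $\gamma=\infty$.* Near any nondegenerate point the traces of $U_j$ are bounded in $L^1$. Therefore the surface measure of $\{U_j=-\gamma_j\}$ tends to zero there, and by (14) the trace of $\hat V$ vanishes there. By the first assertion of Lemma 2, it vanishes on all of $B'_{3/4}$. If $0$ is degenerate, the last assertion of Lemma 2 gives $I(\theta)\le C\theta^{n/2-\sigma}$.

If $0$ is nondegenerate, we still have $\langle\hat V\rangle_\theta\le C\theta$. The same bound for $I$ follows once we know that $\hat\omega$ is bounded. To prove this, we work in a small ball about $0$.

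The measures $m_j$ have bounded mass, while $m_j\ge k/\tau_j\to\infty$ on $O_j$ by (17). So $|O_j|\to0$, and the measure of the complement of $K_j$ tends to zero as well. The function $g_j-a_j\ge0$ vanishes on $K_j$. By (18), $\Delta_j(g_j-a_j)$ is at most a nonnegative measure of bounded mass. The Green potential of that measure is bounded in some $L^\lambda$, $\lambda>1$. Adding it to $g_j-a_j$ gives a nonnegative superharmonic function with bounded infimum on a smaller ball. There the weak Harnack inequality bounds $g_j-a_j$ in $L^\lambda$, for $\lambda$ close to $1$. Hence $g_j-a_j\to0$ in $L^1$, and

$$\Delta_ja_j\to\hat m:=-\partial_\nu\hat U\quad\text{in distributions}.$$

In graph coordinates we have $D^2a_j\ge-Cr_j/\omega_j$. The first order term of $\Delta_ja_j$ is $O(r_j/\omega_j)$, and the leading coefficients tend to the identity matrix. So the measures $D^2a_j$ have locally bounded mass. After subtraction of affine functions, a subsequence of $a_j$ converges to a convex function $\hat a$ with $\Delta\hat a=\hat m$.

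Convex functions are locally Lipschitz, so $0\le\hat m(B'_\rho)\le C\rho^{n-2}$. Representing $\hat U$ as a potential of $\hat m$ plus a smooth function, we find

$$\int_{B_\theta^+}|\nabla\hat U|\le C\theta^n\Big(1+\int(\theta+|z|)^{1-n}d\hat m(z)\Big)\le C\theta^{n-1}.$$

By Poincaré's inequality, $\hat\omega$ is bounded. The four cases cover all possibilities. □

## 4 Regularity of the optimal control

### 4.1 Hölder continuity

**Theorem 2** *Let $\Gamma$ be smooth. Every solution of $(\mathcal S)$ satisfies $u\in C^\alpha(\Gamma)$ for all $0<\alpha<2/(n+2)$.*

Proof. Choose $\sigma$ so that $\alpha=2\sigma/(n+2)$. It suffices to prove

$$\omega(x,r)\le Cr^\alpha \tag{20}$$

for small $r$ and all $x$ near an arbitrary $x_0\in\Gamma$. Interior estimates then give $|\nabla U|\le Cd^{\alpha-1}$, so that $U\in C^\alpha(\overline\Omega)$.

Since $\omega\le M$, a bound for $\Phi(x,r)$ implies (20). After reflecting the system if necessary, we may assume $x_0\notin\operatorname{supp}\mu^-$. We decrease $r_0$ as needed.

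• Let $p(x_0)\le u_1$. By Lemma 4, $p<u_2$ on $\Gamma$ near $x_0$. By (5), $M(x,r)$ is then bounded by some $M_0$. Put

$$R=\min\{r_0,\operatorname{dist}(x,\Omega\cap\operatorname{supp}\mu^+)\}.$$

For positive $r\in[R,r_0]$ we have $\Phi(x,r)\le C$. This follows from Lemma 3 and continuity in $r$ if $R<r_0$, and it is trivial if $R=r_0$. For $r\le R$ the pairs $(x,r)$ are admissible, and Lemma 5 gives (20).

• Let $p(x_0)>u_1$. Near $x_0$ we have $p>u_1$ and $u=\min(p,u_2)$. We first show that

$$\Lambda u\ge-C\quad\text{near }x_0. \tag{21}$$

Let $\chi$ be a cutoff which equals $1$ near $x_0$ and vanishes near $\operatorname{supp}\mu^-$. The function $q=(p_f+p^+-\chi p^-)|_\Gamma$ satisfies $\Lambda q\ge-C$.

The resolvents $(\lambda+\Lambda)^{-1}$, $\lambda>0$, preserve positivity by the maximum principle for the Robin problem. Hence $\Lambda\varphi\ge-C$ is equivalent to $\lambda(\lambda+\Lambda)^{-1}\varphi\le\varphi+C/\lambda$ for all $\lambda>0$. This property passes to minima, so $\Lambda\min(q,u_2)\ge-C$. Since $\Lambda$ is pseudolocal, (21) follows.

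Now put $R=\min\{r_0,\operatorname{dist}(x,\operatorname{supp}\mu^+)\}$. We claim that

$$\omega(x,r)\le Cr^\sigma\quad\text{for positive }r\in[R,r_0]. \tag{22}$$

We may assume $R<r_0$. Let $\xi\in\operatorname{supp}\mu^+$ be nearest to $x$. If $\xi\in\Omega$, use Lemma 3.

If $\xi\in\Gamma$, then $\Delta_\Gamma w_\xi\le C+|f_0|$ near $x_0$, by (8) and (21). The weak Harnack inequality and (10) give $\int_{\Gamma_{4\rho}(\xi)}w_\xi\le C\rho^{n+\sigma}$ for small $\rho$. Testing (8) with a cutoff and using (21), we get $|\Lambda u|(\Gamma_\rho(x))\le C\rho^{n-2+\sigma}$ for small $\rho\ge R$. Since $U$ is the Neumann potential of $\Lambda u$, estimate (4) yields

$$\int_{\Omega_r(x)}|\nabla U|\le Cr^n\Big(1+\int_{\Gamma_{2r_0}(x)}(r+|z-x|)^{1-n}\,d|\Lambda u|(z)\Big)\le Cr^{n-1+\sigma}.$$

Poincaré's inequality proves (22).

With a larger constant, (22) extends to $r\ge R/4$. For smaller $r$ there are two possibilities.

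Suppose first that $p(z)\le u_2$ for some $z\in\Gamma_{R/2}(x)$. By (4), $p^+\le Cp^+(z)\le C$ in $\Omega_{R/2}(x)$. So the pairs $(x,r)$ with $r\le R/2$ are admissible for the reflected system, with a uniform $M_0$, and $\Phi(x,R/2)\le C$. Lemma 5 gives (20).

Otherwise $u=u_2$ on $\Gamma_{R/2}(x)$. In $\Omega_{R/4}(x)$, estimate (2) then shows that

$$U=u_2-P[u_2-u]+O(d),\qquad P[u_2-u]\asymp\lambda d,\qquad\lambda=\int_\Gamma\frac{u_2-u(z)}{|x-z|^n}\,dz.$$

It follows that $\lambda R\le C\omega(x,R/4)+CR\le CR^\sigma$. Thus $\omega(x,r)\le C(1+\lambda)r\le Cr^\sigma$ for $r\le R/4$. □

### 4.2 Sobolev regularity

The next proof tests the multiplier with second differences. This idea goes back to Frehse's work [4] on fourth order variational inequalities.

**Theorem 3** *Let $\Gamma$ be smooth. Every solution of $(\mathcal S)$ satisfies $u\in H^1(\Gamma)$.*

Proof. Put $A_\varepsilon=(I-e^{\varepsilon\Delta_\Gamma})/\varepsilon$. With the heat kernel $k_\varepsilon\ge0$ of $\Gamma$, define

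$$\mathcal E(\varphi,\psi)=\int_\Gamma\psi A_\varepsilon\varphi=\frac1{2\varepsilon}\iint k_\varepsilon(x,z)\big(\varphi(x)-\varphi(z)\big)\big(\psi(x)-\psi(z)\big)\,dx\,dz.$$

Let $y^\varepsilon$ be the state of the control $A_\varepsilon u$. The projection is nondecreasing and has Lipschitz constant one. Hence

$$\mathcal E(u,u)\le\mathcal E(u,p)=\mathcal E(u,p_f)+\int y^\varepsilon\,d(\mu^+-\mu^-). \tag{23}$$

For small $t\ge0$, the operators $(S_t\varphi)(x)=y_\varphi(x^t)$ form a bounded family of order $-1$. The operators $A_\varepsilon=-\Delta_\Gamma\int_0^1e^{\lambda\varepsilon\Delta_\Gamma}d\lambda$ form a bounded family of order $2$. Their commutators are thus uniformly bounded on $C^\alpha(\Gamma)$. By Theorem 2,

$$y^\varepsilon(x^t)=(A_\varepsilon S_tu)(x)+O(1).$$

If $x^t\in\operatorname{supp}\mu^+$, then by (10) a function $\varphi$ with bounded $C^2$ norm touches $S_tu$ from below at $x$. So $(A_\varepsilon S_tu)(x)\le(A_\varepsilon\varphi)(x)\le C$. Away from $\Gamma$, the states $y^\varepsilon$ are uniformly bounded because $N$ is smooth.

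Therefore $y^\varepsilon\le C$ on $\operatorname{supp}\mu^+$, and likewise $y^\varepsilon\ge-C$ on $\operatorname{supp}\mu^-$. Since $p_f\in C^1(\overline\Omega)$, inequality (23) gives $\mathcal E(u,u)\le C\mathcal E(u,u)^{1/2}+C$. Let $\varepsilon\to0$. □

### 4.3 Result for $(\mathcal P)$

**Theorem 4** *Under (A1) and (A2), the solution of $(\mathcal P)$ satisfies*

$$\bar u\in H^1(\Gamma)\cap C^\alpha(\Gamma),\qquad\bar y\in H^{5/2}(\Omega)\cap C^{1,\alpha}(\overline\Omega)\qquad\text{for all }\ 0<\alpha<\frac2{n+2}.$$

*For $n=2$ this also holds with $\alpha=1/2$.*

Proof. If $\delta=0$, then $\bar y=y_d$, and $\bar u=\partial_\nu y_d$ is Lipschitz. Let $\delta>0$, and extend $y_d$ to a compactly supported $C^{1,1}$ function on $\mathbb R^n$. The functions $a$ and $-b$ of Theorem 1 are Lipschitz and semiconvex, and $a<b$ on $\Gamma$ by (A1). So Theorems 2 and 3 apply with $f=0$. For $n=2$ we have $H^1(\Gamma)\subset C^{1/2}(\Gamma)$. The assertions on $\bar y$ follow from elliptic regularity for (1). □

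**Remark 1** The same conclusion holds if the supremum norm is replaced by $\frac12\|y-y_d\|_{L^2(\Omega)}^2$. Here it is enough that $\Gamma$ is smooth, $\kappa>0$, $y_d\in L^\infty(\Omega)$, and (A2) holds. Indeed, the optimality system of [2] is then $(\mathcal S)$ with $a=y_1$, $b=y_2$ and $f=(y_d-\bar y)/\kappa$.

## 5 An example with smooth data

**Theorem 5** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be any smooth bounded domain, and let $\kappa>0$. There are $y_d\in C^\infty(\overline\Omega)$ and bounds satisfying (A1) and (A2) such that*

$$\bar u\notin C^\alpha(\Gamma)\qquad\text{for every }\ \alpha>\frac2{n+2}.$$

*The bounds $y_1,y_2$ can be taken to be inactive.*

Proof. Choose balls $B_j=B_{R_j}(x_j)$, $j\ge1$, with centres on $\Gamma$ and disjoint closures. For small $t_j>0$ put

$$X_j=x_j^{t_j},\qquad\eta_j=t_j^{\frac2{n+1}+\frac1j},\qquad N_j=\frac{N(\cdot,X_j)}{N(x_j,X_j)}\quad\text{on }\Gamma.$$

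We take $t_j\to0$. Each smallness condition on $t_j$ below depends only on $j$, $R_j$ and $\Omega$. By (4) and (6) we may assume

$$N_j\le5/4,\qquad\|N_j\|_{C^2(\Gamma\setminus B_{R_j/2}(x_j))}\le2^{-j-4}.$$

• *The multiplier.* For $m\in[1/2,2]^{\mathbb N}$, the function $h_j=\sum_{i\ne j}m_iN_i\ge0$ has $C^2$ norm at most $1/8$ on $\Gamma\cap\overline{B_j}$. The map

$$m\mapsto\Big(\min_{\Gamma\cap\overline{B_j}}\frac{1+\eta_j-h_j}{N_j}\Big)_{j\ge1}$$

sends $[1/2,2]^{\mathbb N}$ into itself and is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point $m$.

The function $q=\sum m_jN_j$ is the boundary trace of the Neumann potential of the finite measure

$$\mu=\sum_j\frac{m_j}{N(x_j,X_j)}\,\delta_{X_j}.$$

Its maximum on $\Gamma\cap\overline{B_j}$ is $1+\eta_j$, and $q\le1/8$ outside the balls $B_{R_j/2}(x_j)$.

• *The control.* Put $u_1=1$, $u_2=2$ and $\bar u=\max(q,1)$. Then $\bar u=1+\sum v_j$, where $v_j\ge0$ is supported in $B_{R_j/2}(x_j)$ and has maximum $\eta_j$. We claim that

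$$\operatorname{diam}\operatorname{supp}v_j\le\rho_j:=Ct_j\big(\eta_j|\log t_j|\big)^{1/2}. \tag{24}$$

For $n\ge3$ let $\lambda_j=1$ and $F(\zeta)=(1+|\zeta|^2)^{1-n/2}-1$. For $n=2$ let $\lambda_j=1/|\log t_j|$ and $F(\zeta)=-\frac12\log(1+|\zeta|^2)$. Use graph coordinates $t_j\zeta$ at $x_j$. By (6), as $t_j\to0$,

$$\frac{q-q(x_j)}{m_j\lambda_j}\to F\quad\text{in }C^2_{\rm loc},\ \text{ uniformly in }m.$$

Moreover, for a large constant $\zeta_0$ we have $q(z)\le q(x_j)-c\lambda_j$ whenever $z\in\Gamma\cap B_j$ and $|z-x_j|\ge\zeta_0t_j$. Indeed, where $N_j\le2/3$ we have $q-q(x_j)\le-1/6+1/8$. This covers all these points if $n\ge3$, and those with $|z-x_j|\ge t_j^{1/2}$ if $n=2$. At the remaining points,

$$N_j-1\le-\lambda_j(c\log\zeta_0-C),\qquad|h_j-h_j(x_j)|\le Ct_j^{1/2}.$$

On $\operatorname{supp}v_j$ we have $q-q(x_j)\ge-\eta_j=o(\lambda_j)$. So this support lies in a small ball about $\zeta=0$, on which $D_\zeta^2q\le-c\lambda_j$. Taylor's formula at the maximum point gives (24).

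By (24), the $C^\alpha$ seminorm of $\bar u$ is at least

$$c\,\eta_j\rho_j^{-\alpha}=t_j^{\frac{2-\alpha(n+2)}{n+1}+o(1)}.$$

This tends to infinity if $\alpha>2/(n+2)$.

• *The target.* Let $\bar y$ be the state of $\bar u$. Then $\bar y=Y_0+\sum Y_j$, where $Y_0$ is the smooth state of the control $1$ and $Y_j\ge0$ is the state of $v_j$. By (24),

$$\int_\Gamma v_j\le C\eta_j\rho_j^{n-1}\le Ct_j^{\,n+\frac{n+1}{2j}}|\log t_j|^{\frac{n-1}2}.$$

Put $\varepsilon_j=t_j^{1/j}$. For small $t_j$, estimate (4) and interior estimates give $|\nabla^kY_j|\le\varepsilon_jt_j^{2-k}$ on $B_{t_j/2}(X_j)$ for $k=0,1,2$. Hence the polynomial

$$\pi_j(X)=Y_j(X_j)+\nabla Y_j(X_j)\cdot(X-X_j)-6\varepsilon_j|X-X_j|^2$$

satisfies $\pi_j\le Y_j$ in $\overline\Omega$. Inside that ball this is Taylor's formula, and outside it we have $\pi_j\le0$.

Take $\chi_j\in C_c^\infty(B_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $B_{3R_j/4}(x_j)$. The function $\tilde Y_j=\chi_j\pi_j+(1-\chi_j)Y_j$ is smooth, and $\|\tilde Y_j\|_{C^j(\overline\Omega)}\le2^{-j}$ for small $t_j$. Therefore

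$$a=Y_0+\sum_j\tilde Y_j\in C^\infty(\overline\Omega),\qquad a\le\bar y,\qquad a(X_j)=\bar y(X_j)\ \text{ for all }j.$$

Choose $\delta>\max(\bar y-a)$ and put $y_d=a+\delta$. Then $\|\bar y-y_d\|_{C(\overline\Omega)}=\delta$. Choose $y_1,y_2$ so that $\bar y$ and $y_d$ lie strictly between them.

• *Optimality.* First let $\kappa=1/\mu(\Omega)$. For $1\le u\le2$ we have

$$\|y_u-y_d\|_{C(\overline\Omega)}\ge\kappa\int(y_d-y_u)\,d\mu=\delta-\kappa\int_\Gamma q\,(u-\bar u).$$

It follows that

$$J(y_u,u)-J(\bar y,\bar u)\ge\kappa\int_\Gamma(\bar u-q)(u-\bar u)\ge0.$$

So $\bar u$ is the optimal control. Finally, multiplying $y_d$ and all bounds by $\lambda>0$, and dividing $\kappa$ by $\lambda$, multiplies the solution by $\lambda$. This produces any prescribed $\kappa$. □

**Remark 2** For $n=2$, the embedding $W^{1,s}(\Gamma)\subset C^{1-1/s}(\Gamma)$ shows that this control lies in no $W^{1,s}(\Gamma)$ with $s>2$. In the plane, both assertions of Theorem 4 on $\bar u$ are therefore optimal.

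## A Proof of Lemma 1

Let $\Pi_t$ be the Poisson semigroup of $\mathbb R^{n-1}$. We consider bounded, compactly supported functions $u\ge0$ with

$$u\le\Pi_tu+Kt\quad\text{for all }t>0, \tag{25}$$

and put $u^\sharp(x,t)=\Pi_tu(x)+(K+1)t$.

**A gradient inequality.** Let $u$ be smooth and $W=u^\sharp$. Then $h=W_t\ge1$ by (25). We claim that

$$t|\nabla W|^2\le WW_t. \tag{26}$$

Put $\zeta=\nabla_xW/h$, $S=h(1+|\zeta|^2)$ and $\Psi=W-tS$. We have to show that $\Psi\ge0$. Since $h$ and $h\zeta$ are harmonic, $\Delta S=2h|\nabla\zeta|^2$. Hence

$$t\Delta\Psi-2\Psi_t=2h\big(|\zeta|^2-t^2|\nabla\zeta|^2\big).$$

Consider the vector field $\mathbf c=(\zeta,-|\zeta|^2)$ and the unit vector field $e=(2\zeta,1-|\zeta|^2)/(1+|\zeta|^2)$. We have $\mathbf c\cdot\nabla W=0$. The identity $\nabla_xh=(h\zeta)_t$ gives $\mathbf c\cdot\nabla h=h\,\zeta\cdot\zeta_t$. Therefore

$$\mathbf c\cdot\nabla S=S\,\zeta\cdot\partial_e\zeta,\qquad\mathbf c\cdot\nabla\Psi=S\big(|\zeta|^2-t\,\zeta\cdot\partial_e\zeta\big).$$

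Combining these identities, we obtain

$$t\Delta\Psi-2\Psi_t-\frac{4\,\mathbf c\cdot\nabla\Psi}{1+|\zeta|^2}=-2h\big(t^2|\nabla\zeta|^2-2t\,\zeta\cdot\partial_e\zeta+|\zeta|^2\big)\le0.$$

The function $\Psi=\Pi_tu-t\partial_t\Pi_tu-t|\nabla_x\Pi_tu|^2/h$ equals $u\ge0$ at $t=0$ and tends to zero at infinity. The minimum principle proves (26).

**Monotonicity.** Let $u,v$ be smooth, satisfy (25), and have disjoint supports. Put $W=u^\sharp$, $Z=v^\sharp$, $\varphi=tW_t/W$ and $\psi=tZ_t/Z$. By (26) we have $t^2|\nabla_xW|^2/W^2\le\varphi(1-\varphi)$, and similarly for $Z$. Thus

$$\frac{t^2\,\nabla W\cdot\nabla Z}{WZ}\ge\varphi\psi-\sqrt{\varphi\psi(1-\varphi)(1-\psi)}\ge\frac{\varphi+\psi-1}2.$$

The function $H=WZ/t$ is smooth up to $t=0$. The last inequality says that

$$\operatorname{div}(t\nabla H)=2\nabla W\cdot\nabla Z-H_t\ge0.$$

Integration over $B_r^+$ shows that $r^{-n}\int_{\partial B_r\cap\{t>0\}}WZ$ is nondecreasing in $r$. In particular,

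$$\int_{B_\theta^+}u^\sharp v^\sharp\le\theta^{n+1}\int_{B_1^+}u^\sharp v^\sharp\qquad(0<\theta\le1). \tag{27}$$

**Nonsmooth functions.** We extend (27) to functions $u,v$ which satisfy (25) and $uv=0$ only almost everywhere. By (25), $\Pi_tu+Kt$ decreases as $t\downarrow0$. Its limit is an upper semicontinuous representative of $u$, and this representative satisfies $\Pi_t|u-u(x)|(x)\to0$ at every point $x$. The same is true of $v$. Hence $uv=0$ everywhere, and the compact sets $\{u\ge\varepsilon\}$ and $\{v\ge\varepsilon\}$ are disjoint.

The functions $\max(u-\varepsilon,0)$ and $\max(v-\varepsilon,0)$ satisfy (25), and so do their mollifications. Apply (27) to sufficiently fine mollifications and pass to the limit.

**Localization.** Let $U,V$ be as in Lemma 1, where we may assume $\rho=1$. By (7), applied to $U+Ct$, we have $U\le C$ and $U_t\ge-C$ in $B_{3/4}^+$.

Let $\tilde u$ be the trace of $U$ on $B'_{3/4}$, extended by zero. It is bounded. Odd reflection gives $U-\Pi_t\tilde u=O(t)$ in $B_{1/2}^+$. Hence $\tilde u\le\Pi_t\tilde u+Ct$ almost everywhere on $B'_{1/4}$, for all $t>0$.

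Choose a smooth $\chi\ge0$ which vanishes on $B'_{1/8}$ and equals a constant larger than $\sup\tilde u$ outside $B'_{1/4}$. Since $|\Pi_t\chi-\chi|\le Ct$, the function $u=\max(\tilde u-\chi,0)$ satisfies (25) for some $K\ge0$. Construct $v$ from $V$ in the same way. Then $uv=0$, and (27) together with Harnack's inequality yields

$$u^\sharp(0,\theta)\,v^\sharp(0,\theta)\le C\theta.$$

Finally, $U-\Pi_tu=O(t)$ near $0$, and the explicit Poisson kernel gives $\langle\Pi_tu\rangle_\theta\le C\,\Pi_\theta u(0)$. So $\langle U\rangle_\theta\le Cu^\sharp(0,\theta)\le C$, and likewise for $V$. This proves the lemma. □

## References

[1] H.W. Alt, L.A. Caffarelli, and A. Friedman. Variational problems with two phases and their free boundaries. *Trans. Amer. Math. Soc.*, Vol. 282:431–461, 1984.

[2] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, Vol. 31:993–1006, 1993.

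[3] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, Vol. 20:803–822, 2014.

[4] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, Vol. 36:140–149, 1971.

[5] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 1998.

[6] T. Grund and A. Rösch. Optimal control of a linear elliptic equation with a supremum-norm functional. Preprint SFB393/00-30, TU Chemnitz, 2000.

[7] H. Hueber and M. Sieveking. Uniform bounds for quotients of Green functions on $C^{1,1}$-domains. *Ann. Inst. Fourier*, Vol. 32:105–117, 1982.

[8] K. Krumbiegel, C. Meyer, and A. Rösch. A priori error analysis for linear quadratic elliptic Neumann boundary control problems with control and state constraints. *SIAM J. Control Optim.*, Vol. 48:5108–5142, 2010.

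[9] C. Miranda. *Partial Differential Equations of Elliptic Type.* Springer, 1970.

[10] V.H. Nhu, N.Q. Tuan, N.B. Giang, and N.T.T. Huong. Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints. arXiv:2105.09857, 2021.

[11] M.E. Taylor. *Partial Differential Equations II. Qualitative Studies of Linear Equations.* Springer, 1996.

[12] S. Terracini, G. Verzini, and A. Zilio. Uniform Hölder bounds for strongly competing systems involving the square root of the Laplacian. *J. Eur. Math. Soc.*, Vol. 18:2865–2924, 2016.
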